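\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sopt}{\mathcal{S}^*}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{How Small Can the Threshold Be?\\ Stopping Sequential SAA for Two-stage Stochastic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential sample average approximation (SAA) is often stopped when an estimated optimality gap, plus a margin, falls below a tolerance $\eps$. The margin is kept above a deterministic threshold. Pasupathy and Song use a threshold of order $n^{-1/2}$ at sample size $n$, which forces order $\eps^{-2}$ scenarios on every instance. We determine how far it can be lowered. With a fixed number of test replications it cannot be lowered at all. At order $n^{-1/2}$ the coverage probability tends to one, without finite support or growth conditions, while for any smaller order its lower limit is zero on some instance with one variable. With a growing number of replications and geometric sample sizes, we compute the worst-case limiting coverage exactly for uniformly Lipschitz instances. It equals $e^{-\Lambda}$ for an explicit $\Lambda$, and it passes from zero to one at $\log_2\log n$ replications. This gives a rule with threshold of order $1/n$ whose worst-case limiting coverage is exactly $1-\alpha$. The rule uses no problem constants, and it stops after $O(\eps^{-1}(\log\log\eps^{-1})^2)$ scenarios in expectation under quadratic growth. For smooth instances and slowly growing samples, we show that the effect of a threshold $o(1/n)$ is decided by recurrence or transience of a Brownian motion.
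\end{abstract}

\section{INTRODUCTION}

A \emph{two-stage stochastic linear program} (2SLP) asks for a point of a polytope that minimizes a linear cost plus the expected optimal value of a random linear program. The expectation is usually accessible only through sampled scenarios. Sequential SAA methods therefore produce candidate solutions from growing samples, and they need a statistical test to decide when a candidate is good enough.

The method of Pasupathy and Song~\cite{PS} uses a fixed-width test adapted from Bayraksan and Pierre-Louis~\cite{BPL}. An independent sample of size $n$ gives an estimate $G$ of the candidate's optimality gap and a standard deviation $s$. The method stops when
\begin{equation}\label{eq:intro}
G+\max\{z_\alpha s/\sqrt n,\ h\}\le\eps,\qquad h=z_\alpha\sigma_{\max}/\sqrt n ,
\end{equation}
where $z_\alpha$ is a normal quantile and $\sigma_{\max}>0$ is chosen by the user. The \emph{coverage} is the probability that the returned point is $\eps$-optimal. For finitely supported scenarios it tends to one as $\eps\to0$ \cite[Theorem 6.1]{PS}. That proof uses the fact that SAA solutions are eventually exactly optimal. Pasupathy and Song leave the general case open, and suggest that a classical limit in the style of Chow and Robbins~\cite{CR} may hold there.

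The \emph{threshold} $h$ in \eqref{eq:intro} looks like a technical safeguard, but it dictates the cost. It forbids stopping before order $\eps^{-2}$ scenarios, although on a smooth strongly convex instance order $\eps^{-1}$ scenarios already produce an $\eps$-optimal candidate. This raises three questions.
\begin{enumerate}
\item[(a)] What is the smallest threshold for which the rule is valid on every 2SLP?
\item[(b)] Can independent replications of the test substitute for the threshold? How many are needed?
\item[(c)] What does a small threshold do on smooth instances?
\end{enumerate}

\subsection{Summary and Insight on Main Results}

Theorem~\ref{thm:fixed} answers (a). For a fixed number of replications, the worst-case limiting coverage is one if $\sqrt n\,h$ is bounded away from zero, and is zero otherwise. In particular, when test scenarios are reused as \cite{PS} permits, the guarantee for \eqref{eq:intro} holds without finite support. The limit is one rather than $1-\alpha$, and the quantile $z_\alpha$ does not affect it.

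Our main result, Theorem~\ref{thm:main}, answers (b). Suppose that stage $\ell$ has threshold $h_\ell$ and requires $k_\ell$ independent tests of size $n_\ell$ to pass. Let $n_\ell$ grow geometrically, let $k_\ell\to\infty$, and let $h_\ell$ be at least of order $1/n_\ell$. Then the smallest lower limit of the coverage, over all uniformly Lipschitz 2SLPs, is exactly
\[
\exp\Big(-\limsup_{\eps\to0}\sum_{\ell:\ h_\ell\le\eps,\ n_\ell\le\eps^{-2}}2^{-k_\ell}\Big).
\]
The sum runs over the stages at which stopping is allowed but the sample may still be too small. At such a stage, each test accepts a bad candidate with probability at most $1/2$, however skewed the costs are. A single instance makes all these tests behave like fair coins along a sequence of tolerances, so that false acceptances become asymptotically Poisson.

The formula can be solved for a design with worst-case limiting coverage exactly $1-\alpha$ (Corollary~\ref{cor:design}). Up to iterated logarithms, this design uses $\eps^{-2+2/\kappa}$ scenarios when the objective has growth of order $\kappa\ge2$, without knowing $\kappa$ (Theorem~\ref{thm:work}). Its validity does not depend on any growth condition.

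Theorem~\ref{thm:regular} answers (c) for $k$ replications and schedules with $n_{\ell+1}/n_\ell\to1$. The critical order of the threshold is then $1/n$. Below it, the outcome depends on $kd$, where $d$ is the dimension of the smallest face containing the solution. For $kd\ge3$ the coverage has a limit in $(0,1)$. For $kd\le2$ the rule stops after $o(1/\eps)$ scenarios, and its coverage tends to zero. When $k=d=1$, the last assertion is proved under an extra condition on the design.

\subsection{Related Literature}

The gap estimator is due to Mak, Morton and Wood~\cite{MMW}. Bayraksan and Morton~\cite{BM06} developed its one- and two-replication versions. They also observed that coverage suffers when the candidate coincides with the solution of the test problem, and our hard instance exploits this effect at infinitely many scales. The sequential rules in \cite{BM11,PSB} measure the gap relative to an estimated standard deviation, with sample sizes proportional to the inverse square of a slack parameter. The closest works are \cite{BPL,PS}, whose fixed-width guarantees rely on eventual exactness of SAA solutions. We know of no earlier rule of this type that is proved valid on all uniformly Lipschitz 2SLPs and can stop after $o(\eps^{-2})$ scenarios. Nor do we know an earlier determination of the worst-case coverage.

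Classical fixed-width theory \cite{CR,GW} uses a consistent variance estimator, which makes the scaled stopping time asymptotically deterministic. Random limits described by Bessel-type processes arise in the rule of Dong and Glynn~\cite{DG}, which uses a fixed number of replications. Section~\ref{sec:regular} adapts that idea to gap estimators. Blanchet, Glynn and Yang~\cite{BGY} give a general theory under a self-similar functional limit and a condition that excludes early stopping. Theorem~\ref{thm:regular} determines when the analogous condition holds here, while Theorems~\ref{thm:fixed} and~\ref{thm:main} assume no scaling limit.

We borrow several other ideas. That $k$ independent, nearly median-unbiased estimates all err on one side with probability about $2^{-k}$ is the principle behind the HulC intervals~\cite{KBW}. Spreading an error budget over geometric epochs goes back to Darling and Robbins~\cite{DR}. Lemma~\ref{lem:poisson} is an elementary form of Poisson approximation under weak dependence; compare~\cite{AGG}. Lemma~\ref{lem:linear} follows the convexity method for M-estimators~\cite{Nie}.

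\subsection{Organization of the Paper}

Section~\ref{sec:setup} defines the rule. Sections~\ref{sec:fixed} and~\ref{sec:growing} treat fixed and growing numbers of replications. Section~\ref{sec:regular} treats smooth instances, and Section~\ref{sec:conclusion} concludes.

\section{PROBLEM SETUP}\label{sec:setup}

For a nonempty polytope $\X$, we consider
\begin{equation}\tag{$P$}
\min_{x\in\X}\ f(x):=\E[F(x,\xi)],
\end{equation}
where
\[
F(x,\xi):=c^\top x+\min_{y\ge0}\{q(\xi)^\top y:\ W(\xi)y\ge b(\xi)-T(\xi)x\}.
\]
The function $F(\cdot,\xi)$ is convex. We write $\Sopt$ for the solution set and $\mu(x):=f(x)-\min_\X f$ for the optimality gap.

Let $\xi^j_i$, for $i\ge1$ and $j\ge0$, be independent copies of $\xi$, and put $f^j_n(x):=n^{-1}\sum_{i\le n}F(x,\xi^j_i)$. Streams $j\ge1$ are used for testing, and their scenarios are reused from stage to stage. A \emph{design} consists of a number $z\ge0$ and three deterministic sequences:
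\begin{itemize}
\item nondecreasing sample sizes $n_\ell\to\infty$;
\item replication counts $k_\ell\ge1$;
\item positive nonincreasing thresholds $h_\ell\to0$.
\end{itemize}

At stage $\ell$ we receive a candidate $\hat x^\ell\in\X$. Let $\tilde x^j_\ell$ be a measurably chosen minimizer of $f^j_{n_\ell}$, and set
\[
G^j_\ell:=f^j_{n_\ell}(\hat x^\ell)-f^j_{n_\ell}(\tilde x^j_\ell).
\]
Let $s^j_\ell$ be the empirical standard deviation of $F(\hat x^\ell,\xi^j_i)-F(\tilde x^j_\ell,\xi^j_i)$ over $i\le n_\ell$. The stopping rule is
\begin{equation}\label{eq:rule}
U_\ell:=\max_{1\le j\le k_\ell}\Big\{G^j_\ell+\max\big(zs^j_\ell/\sqrt{n_\ell},\,h_\ell\big)\Big\},\qquad
L=L(\eps):=\min\{\ell:U_\ell\le\eps\}.
\end{equation}
Its coverage is $\CC(\eps):=\PP\{L<\infty,\ \mu(\hat x^L)\le\eps\}$. Rule \eqref{eq:intro} is the case $k_\ell=1$, $z=z_\alpha$, $h_\ell=z_\alpha\sigma_{\max}/\sqrt{n_\ell}$.

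\subsection{Further Notation and Convention}

Put $\ell_0=\ell_0(\eps):=\min\{\ell:h_\ell\le\eps\}$. Then $L\ge\ell_0$, and $\ell_0\to\infty$ as $\eps\to0$. The letter $C$ denotes finite positive constants that may change from line to line and do not depend on $\eps$ or on the stage. Logarithms without a base are natural. We drop the stream index when it is immaterial.

\subsection{Assumptions}

The next two assumptions hold throughout.

\begin{assumption}[Condition on the Instance]\label{ass:lip}
Each $F(x,\xi)$ is finite and integrable, and $|F(x,\xi)-F(y,\xi)|\le M(\xi)\|x-y\|$ on $\X$, with $\E[M(\xi)^2]<\infty$.
\end{assumption}

We call the instance \emph{uniformly Lipschitz} if $M$ can be taken to be a constant.

\begin{assumption}[Condition on the Candidates]\label{ass:cand}
The sequence $(\hat x^\ell)$ does not depend on $\eps$, is independent of the test streams, and satisfies $\E[\mu(\hat x^\ell)]\le Cn_\ell^{-1/2}$.
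\end{assumption}

The inexact, warm-started iterates of \cite{PS} satisfy Assumption~\ref{ass:cand} under the standing assumptions of that paper, provided their sample sizes are at least proportional to $n_\ell$. Our negative results hold already for \emph{SAA candidates}. By this we mean exact minimizers of $f^0_{\rho n_\ell}$, where $\rho$ is any fixed positive integer. The experiments in \cite{PS} use the ratio $\rho=2$.

Define
\[
\Delta_n(\delta):=\sup\{|(f_n-f)(x)-(f_n-f)(y)|:\ x,y\in\X,\ \|x-y\|\le\delta\},\qquad \Delta_n:=\Delta_n(\infty).
\]

\begin{lemma}\label{lem:emp}
There is a bounded function $w$, with $w(\delta)\to0$ as $\delta\to0$, such that
\[
\E[\Delta_n(\delta)]\le\frac{w(\delta)}{\sqrt n},\qquad
\PP\Big\{\sup_{n\ge N}\Delta_n(\delta)\ge t\Big\}\le\frac{w(\delta)}{t\sqrt N}\quad(t>0).
\]
If $y$ is held fixed in the supremum, one may take $w(\delta)=C\delta$.
\end{lemma}

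\begin{proof}
For a class with envelope $\bar\phi$, the expected supremum of the empirical process is at most
\[
C\|\bar\phi\|_2\int_0^1\sqrt{1+\log N_{[\,]}(u\|\bar\phi\|_2)}\,du,
\]
where $N_{[\,]}$ is the $L^2$ bracketing number \cite[Theorem 2.14.2]{VW}. We may assume that $\delta$ is at most the diameter of $\X$. The functions $F(x,\cdot)-F(y,\cdot)$ have envelope $\delta M$. By \cite[Theorem 2.7.11]{VW}, the bracketing number above is at most $(C/(u\delta))^C$, or $(C/u)^C$ if $y$ is fixed. This proves the expectation bounds. Finally, $\Delta_n(\delta)$ is a norm of a sample mean and hence a reverse submartingale, so Doob's inequality applies.
\end{proof}

We have $G^j_\ell\le\mu(\hat x^\ell)+\Delta^j_{n_\ell}$ and $\E[s^j_\ell]\le C$. Therefore
\begin{equation}\label{eq:finite}
\PP\{L>\ell\}\le\E[U_\ell]/\eps\le\big(Ck_\ell n_\ell^{-1/2}+h_\ell\big)/\eps .
\end{equation}
So $L<\infty$ almost surely in all the theorems below. SAA candidates satisfy Assumption~\ref{ass:cand} because $\mu(\hat x^\ell)\le\Delta^0_{\rho n_\ell}$.

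\section{A FIXED NUMBER OF REPLICATIONS}\label{sec:fixed}

We begin with the family of instances used for both lower bounds. Let $\X=[-1,1]$ and $\xi=(\zeta,\omega)$, where $\zeta$ is uniform on $[-1,1]$ and $\omega\in(0,1]$ is independent of $\zeta$. Put
\begin{equation}\label{eq:hard}
F(x,\xi):=1-\zeta x+(|x|-\omega)_+ .
\end{equation}
This is the least $y\ge0$ that dominates three affine functions of $x$. So \eqref{eq:hard} is a uniformly Lipschitz 2SLP with fixed recourse and one variable in each stage. Its optimality gap is $\mu(x)=\E(|x|-\omega)_+$.

For $a\in(0,1)$, $b\in(0,1]$ and $0<\eps<ab/4$, let $\DD(a,b,\eps)$ be the set of laws of $\omega$ with
\[
\PP\{\omega\le a/2\}=\PP\{\omega<a\}=4\eps/a,\qquad \PP\{\omega\le a\}=b .
\]
For these laws,
\begin{equation}\label{eq:hardgap}
\mu(x)\ge(4\eps/a)(|x|-a/2),\qquad\text{and so}\qquad\mu(\pm a)\ge2\eps .
\end{equation}

For a sample of size $n$, let $\bar\zeta_n$ be the mean of the $\zeta_i$. Let $\phi_n^-$ and $\phi_n^+$ be the fractions of scenarios with $\omega_i<a$ and with $\omega_i\le a$. Call the sample \emph{typical} if $\phi_n^-<|\bar\zeta_n|<\phi_n^+$. We will use that the density of $\sqrt n\,\bar\zeta_n$ is bounded uniformly in $n$, since it is log-concave with variance $1/3$.

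\begin{lemma}\label{lem:hard}
\emph{(a)} For a typical sample, $a\sign(\bar\zeta_n)$ is the unique minimizer of $f_n$. Uniformly over $\DD(a,b,\eps)$, a sample is atypical with probability at most $C(\eps\sqrt n+1/n)$, where $C$ depends only on $a$ and $b$.

\emph{(b)} Fix a design and use SAA candidates. Suppose that for all $a$ and $b$,
\[
\liminf_{\eps\to0}\ \sup_{\DD(a,b,\eps)}\CC(\eps)\le p_0 .
\]
Then a single law of $\omega$ has $\liminf_{\eps\to0}\CC(\eps)\le p_0$.
\end{lemma}

\begin{proof}
(a) The one-sided derivatives of $f_n$ at $a$ are $\phi_n^--\bar\zeta_n$ and $\phi_n^+-\bar\zeta_n$. Together with symmetry, this gives the first claim. Independence and the density bound give
\[
\PP\{|\bar\zeta_n|\le\phi_n^-\}\le C\sqrt n\,\E[\phi_n^-]\le C\eps\sqrt n .
\]
Chebyshev's inequality bounds $\PP\{|\bar\zeta_n|\ge b/2\}+\PP\{\phi_n^+\le b/2\}$ by $C/n$.

(b) Put $a_i=2^{-i}$ and $b_1=1$. Given $b_i$, choose $\eps_i\le a_ib_i/8$ such that $\CC(\eps_i)\le p_0+1/i$ throughout $\DD(a_i,b_i,\eps_i)$. Then set $b_{i+1}=4\eps_i/a_i\le b_i/2$. The law $\PP\{\omega=a_i\}=b_i-b_{i+1}$ belongs to every $\DD(a_i,b_i,\eps_i)$.
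\end{proof}

Lemma~\ref{lem:hard}(a) explains how the rule can fail. Suppose that at a stage $\ell\ge\ell_0$ the samples from streams $0,\dots,k_\ell$ are typical and their means $\bar\zeta$ share a sign. Then all the minimizers coincide. Hence $G^j_\ell=s^j_\ell=0$ and $U_\ell=h_\ell\le\eps$, although $\mu(\hat x^\ell)\ge2\eps$.

\begin{theorem}[Smallest Valid Threshold]\label{thm:fixed}
Let $k_\ell=k$ for all $\ell$.
\begin{enumerate}
\item[\emph{(a)}] If $\inf_\ell\sqrt{n_\ell}\,h_\ell>0$, then $\CC(\eps)\to1$ for every instance and every candidate sequence.
\item[\emph{(b)}] If $\inf_\ell\sqrt{n_\ell}\,h_\ell=0$ and $\bar c:=\sup_\ell n_{\ell+1}/n_\ell<\infty$, then some instance \eqref{eq:hard} with SAA candidates has $\liminf_{\eps\to0}\CC(\eps)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\sigma=\inf_\ell\sqrt{n_\ell}\,h_\ell$. Fix $K>1$ and $\delta>0$, and put $\ell_1=\ell_0(\eps/K)$. Then $\sqrt{n_{\ell_0}}\ge\sigma/\eps$ and $\sqrt{n_{\ell_1}}\ge K\sigma/\eps$. By \eqref{eq:finite}, $\PP\{L>\ell_1\}\le C/K$.

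Next, $\mu(\hat x^L)\le\eps+\sup_{n\ge n_{\ell_0}}\Delta^1_n$, which tends to zero in probability. By compactness, $\dist(\hat x^L,\Sopt)\le\delta$ with probability tending to one. On that event, comparison with the nearest optimal point gives
\[
\mu(\hat x^L)\le G^1_L+\Delta^1_{n_L}(\delta)\le\eps-h_L+\Delta^1_{n_L}(\delta).
\]
A wrong answer thus requires $\Delta^1_{n_L}(\delta)>h_L$. If $L<\ell_1$, then $h_L>\eps/K$, and Lemma~\ref{lem:emp} bounds the probability of this case by $Kw(\delta)/\sigma$. The case $L=\ell_1$ has probability at most $w(\delta)/\sigma$. Hence
\[
\limsup_{\eps\to0}\,(1-\CC(\eps))\le C/K+(K+1)w(\delta)/\sigma .
\]
Let $\delta\to0$ and then $K\to\infty$.

(b) Write $N=n_{\ell_0}$. For $\eps=h_\ell$ we have $\eps\sqrt N\le h_\ell\sqrt{n_\ell}$. We can therefore let $\eps\to0$ along a sequence on which $\eps\sqrt N\to0$. Fix $a$ and $b$. All the estimates below are uniform over $\DD(a,b,\eps)$.

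We first show that $n_L/N$ is tight. Fix an integer $J$ and a number $A\ge2$. Starting from $\nu_0=N$, select stages with sample sizes $\nu_1,\dots,\nu_J$ such that $A\le\nu_i/\nu_{i-1}\le A\bar c$. In each of the $k+1$ streams, consider the sum of the $\zeta$'s added between consecutive selected stages. These increments have independent fair signs. By the density bound, an increment and the corresponding cumulative sum differ in sign with probability at most $CA^{-1/2}$. All samples at the selected stages are typical with probability $1-o(1)$. By the observation preceding the theorem,
\[
\PP\{n_L>(A\bar c)^JN\}\le(1-2^{-k})^J+CJA^{-1/2}+o(1).
\]
Choosing $J$ large and then $A$ large proves tightness.

Now fix $K$, and suppose that $n:=n_L\le KN$ and $\mu(\hat x^L)\le\eps$. By \eqref{eq:hardgap}, $|\hat x^L|\le3a/4$. Since $\hat x^L$ minimizes $f^0_{\rho n}$, this forces $|\bar\zeta^0_{\rho n}|\le\phi^{0,-}_{\rho n}$. Comparing $\hat x^L$ with $a\sign(\bar\zeta^1_n)$ gives
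\[
\eps\ge G^1_L\ge\tfrac a4|\bar\zeta^1_n|-a\phi^{1,-}_n .
\]
Each sequence $(\phi^-_n)$ is a nonnegative reverse martingale with mean $4\eps/a$. Hence $\sqrt N\sup_n\phi^-_n\to0$ in probability. A correct stop with $n_L\le KN$ thus requires
\[
\min_{N\le n\le KN}\sqrt N\,\big(|\bar\zeta^0_{\rho n}|+|\bar\zeta^1_n|\big)\le o_P(1).
\]
By Donsker's theorem, the left side converges in law to $\min_{1\le t\le K}\|B(t)\|_1/t$, where $B$ is a nondegenerate planar Brownian motion. This limit is almost surely positive, because $B$ does not return to the origin. Together with tightness, this gives $\CC(\eps)\to0$ along our sequence. Lemma~\ref{lem:hard}(b) completes the proof.
\end{proof}

\section{A GROWING NUMBER OF REPLICATIONS}\label{sec:growing}

We now use geometric sample sizes, as recommended in \cite{PS}, and let the number of replications grow. We consider designs that satisfy
\begin{equation}\tag{D}\label{eq:D}
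1<\underline c\le\frac{n_{\ell+1}}{n_\ell}\le\bar c,\qquad
k_{\ell+1}-k_\ell\in\{0,1\},\quad k_\ell\to\infty,\qquad
\beta:=\inf_\ell n_\ell h_\ell>0 .
\end{equation}
Define
\[
\Lambda(\eps):=\sum_{\ell\ge\ell_0(\eps):\ n_\ell\le\eps^{-2}}2^{-k_\ell},\qquad
\Lambda:=\limsup_{\eps\to0}\Lambda(\eps)\in[0,\infty].
\]

We need two lemmas. The first shows that a shift of order $1/n$ in a sample mean absorbs any skewness. The constant $1/2$ must be exact, since it will be raised to the power $k_\ell$.

\begin{lemma}\label{lem:median}
Let $S$ be a sum of iid centered variables bounded in absolute value by $B$, and suppose $S$ has variance $v^2>0$. For $y\ge3B/2$ and $t\in\R$,
\[
\PP\{S+t\le-y\}\le\tfrac12+|t|/v .
\]
\end{lemma}

\begin{proof}
Put $u=y/v$ and $x=|t|/v$. We may assume $x\le1/2$. Let $\Phi$ be the standard normal distribution function.

Suppose $u\le1$. The Berry--Esseen inequality for iid summands holds with constant $1/2$ \cite{She}, and here the Lyapunov ratio is at most $B/v$. So the probability is at most
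\[
\Phi(-u)+x+B/(2v)\le\Phi(-u)+u/3+x .
\]
By concavity, $\Phi(u)-1/2\ge u(\Phi(1)-1/2)\ge u/3$, which proves the claim.

If $u>1$, Cantelli's inequality gives the bound $1/(1+(1-x)^2)\le1/(2-2x)\le1/2+x$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $(A_\ell)$ be events adapted to a filtration $(\GG_\ell)$, and empty outside a finite set $I$. For $\ell\in I$, let $\ell^-<\ell$, $\pi_\ell\in[0,1]$ and $P_\ell=\PP(A_\ell\mid\GG_{\ell^-})$. Let $u$ be the probability that no $A_\ell$ occurs, and let $\theta\ge0$.
\begin{enumerate}
\item[\emph{(a)}] If $\E(P_\ell-\pi_\ell)_+\le\theta\pi_\ell$ and $\sum_{\ell^-<i<\ell}\PP(A_i)\le\theta$ for all $\ell\in I$, then $u\ge\prod_I(1-\pi_\ell)-2\theta$.
\item[\emph{(b)}] If $\E(\pi_\ell-P_\ell)_+\le\theta\pi_\ell$ and $\sum_{\ell^-<i<\ell}\PP(A_i\cap A_\ell)\le\theta\pi_\ell$ for all $\ell\in I$, then $u\le\prod_I(1-\pi_\ell)+2\theta$.
\end{enumerate}
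\end{lemma}

\begin{proof}
Let $E_\ell$ be the event that no $A_i$ with $i\le\ell$ occurs, and put $u_\ell=\PP(E_\ell)$. In case (a),
\[
u_{\ell-1}-u_\ell\le\PP(A_\ell\cap E_{\ell^-})\le\pi_\ell(u_{\ell^-}+\theta)\le\pi_\ell(u_{\ell-1}+2\theta).
\]
So $u_\ell+2\theta\ge(1-\pi_\ell)(u_{\ell-1}+2\theta)$. In case (b),
\[
u_{\ell-1}-u_\ell\ge\PP(A_\ell\cap E_{\ell^-})-\theta\pi_\ell\ge\pi_\ell(u_{\ell-1}-2\theta).
\]
So $u_\ell-2\theta\le(1-\pi_\ell)(u_{\ell-1}-2\theta)$. Iterating over $I$ proves both claims.
\end{proof}

\begin{theorem}[Exact Worst-case Coverage]\label{thm:main}
Suppose the design satisfies \eqref{eq:D}.
\begin{enumerate}
\item[\emph{(a)}] For every uniformly Lipschitz instance and every candidate sequence,
\[
\liminf_{\eps\to0}\CC(\eps)\ge e^{-\Lambda}.
\]
\item[\emph{(b)}] Equality holds for some instance \eqref{eq:hard} with SAA candidates.
\end{enumerate}
\end{theorem}

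\begin{proof}
Let $\GG_\ell$ be generated by the first $n_\ell$ scenarios of all the test streams. For large $\ell$, put
\[
\pi_\ell=2^{-k_\ell},\qquad \ell^-=\ell-\lceil k_\ell/2\rceil,\qquad
r_\ell=\Big(\frac{n_{\ell^-}}{n_\ell-n_{\ell^-}}\Big)^{1/2}.
\]
Condition \eqref{eq:D} gives $\ell^-\to\infty$, and $k_i\ge k_\ell/2$ for $i>\ell^-$. It also gives $r_\ell\le(\underline c^{\,k_\ell/2}-1)^{-1/2}$, so $k_\ell r_\ell\to0$.

\medskip
(a) Fix $K>1$. Put $\delta=\beta/(3M)$ and $I=\{\ell\ge\ell_0:n_\ell\le K\eps^{-2}\}$.

We first discard two events. By Assumption~\ref{ass:cand} and geometric growth,
\begin{equation}\label{eq:late}
\PP\{\mu(\hat x^\ell)>\eps\text{ for some $\ell$ with }n_\ell>K\eps^{-2}\}
\le\sum_{\ell:\,n_\ell>K\eps^{-2}}\frac{C}{\eps\sqrt{n_\ell}}\le\frac C{\sqrt K}.
\end{equation}
Also $\sum_\ell\E[\mu(\hat x^\ell)]<\infty$, so $\dist(\hat x^\ell,\Sopt)\to0$ almost surely. Hence
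\begin{equation}\label{eq:far}
\PP\{\dist(\hat x^\ell,\Sopt)>\delta\text{ for some }\ell\ge\ell_0\}\to0 .
\end{equation}

Now condition on the entire candidate sequence. This does not change the law of the test streams. Fix $\ell\in I$ with $\dist(\hat x^\ell,\Sopt)\le\delta$, and let $x'$ be the optimal point nearest to $\hat x^\ell$. Define
\[
S^j_{\ell,n}=\sum_{i\le n}\big(F(\hat x^\ell,\xi^j_i)-F(x',\xi^j_i)-\mu(\hat x^\ell)\big),\qquad
A_\ell=\bigcap_{j=1}^{k_\ell}\{S^j_{\ell,n_\ell}\le-n_\ell h_\ell\}.
\]
For all other $\ell$, let $A_\ell=\emptyset$. Since $G^j_\ell\ge\mu(\hat x^\ell)+S^j_{\ell,n_\ell}/n_\ell$, a wrong stop at such a stage $\ell$ implies $A_\ell$.

The summands are centered and bounded by $B=2M\delta$, and $n_\ell h_\ell\ge\beta=3B/2$. If their variance is zero, then $A_\ell$ is null. Otherwise Lemma~\ref{lem:median} gives $\PP(A_\ell)\le\pi_\ell$. In either case,
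\[
\sum_{\ell^-<i<\ell}\PP(A_i)\le k_\ell2^{-k_\ell/2}.
\]
When the variance is positive, apply Lemma~\ref{lem:median} also to $S^j_{\ell,n_\ell}-S^j_{\ell,n_{\ell^-}}$, whose variance we call $v^2$. This yields
\[
\PP(A_\ell\mid\GG_{\ell^-})\le\pi_\ell\prod_{j=1}^{k_\ell}\big(1+2|S^j_{\ell,n_{\ell^-}}|/v\big).
\]
The factors are independent, are at least one, and have means at most $1+2r_\ell$. Therefore
\[
\E(P_\ell-\pi_\ell)_+\le\pi_\ell\big((1+2r_\ell)^{k_\ell}-1\big).
\]
So Lemma~\ref{lem:poisson}(a) applies with a number $\theta=o(1)$ that does not depend on the candidates. Removing the conditioning and using \eqref{eq:late} and \eqref{eq:far}, we get
\[
\CC(\eps)\ge\prod_{\ell\in I}(1-\pi_\ell)-C/\sqrt K-o(1).
\]
We have $\max_I\pi_\ell\to0$. Only a bounded number of stages satisfy $\eps^{-2}<n_\ell\le K\eps^{-2}$, so $\sum_I\pi_\ell=\Lambda(\eps)+o(1)$. Let $\eps\to0$ and then $K\to\infty$.

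\medskip
(b) Fix $a$ and $b$. We show that
\begin{equation}\label{eq:upper}
\sup_{\DD(a,b,\eps)}\CC(\eps)\le e^{-\Lambda(\eps)}+o(1).
\end{equation}
Lemma~\ref{lem:hard}(b) and part (a) then give the assertion.

This time let $I=\{\ell\ge\ell_0:k_\ell^4n_\ell\le\eps^{-2}\}$, which is an interval of integers. Let $\ell'$ be the first stage from $\ell_0$ onward that is not in $I$. Since $n_{\ell'}>\eps^{-2}k_{\ell'}^{-4}$, at most $1+C\log k_{\ell'}$ terms of $\Lambda(\eps)$ lie outside $I$. Each is at most $2^{-k_{\ell'}}$. Thus again $\sum_I\pi_\ell=\Lambda(\eps)+o(1)$, and we may assume that $I$ is nonempty.

By Lemma~\ref{lem:hard}(a), the probability that some sample used at a stage of $I$ is atypical is at most
\[
C\sum_{\ell\in I}k_\ell\big(\eps\sqrt{n_\ell}+1/n_\ell\big)\le\frac{C}{k_{\max I}}+C\sum_{\ell\ge\ell_0}\frac{k_\ell}{n_\ell}=o(1).
\]
For $\ell\in I$, let $A_\ell$ be the event that $\bar\zeta^j_{n_\ell}$ has the sign of $\bar\zeta^0_{\rho n_\ell}$ for every $1\le j\le k_\ell$. Suppose all these samples are typical and some $A_\ell$ occurs. Then $L\in I$ and $|\hat x^L|=a$, so $\mu(\hat x^L)\ge2\eps$. Consequently
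\[
\CC(\eps)\le\PP\{\text{no }A_\ell\text{ occurs}\}+o(1).
\]

Condition on stream $0$, and write $S^j_n=n\bar\zeta^j_n$. Given $\GG_{\ell^-}$, symmetry and the density bound show that $S^j_{n_\ell}$ has a prescribed sign with probability at least
\[
\tfrac12\Big(1-C|S^j_{n_{\ell^-}}|\big/\sqrt{n_\ell-n_{\ell^-}}\Big)_+ .
\]
Multiplying over $j$ and using $\prod_j(1-x_j)_+\ge1-\sum_jx_j$ for $x_j\ge0$, we obtain
\[
\E(\pi_\ell-P_\ell)_+\le Ck_\ell r_\ell\pi_\ell .
\]

Next let $\ell^-<i<\ell$. The signs of $S^j_{n_i}$ and $S^j_{n_\ell}$ differ with probability at most $1/2$. They do differ when $0<S^j_{n_i}<\sqrt{n_i}$ and $S^j_{n_\ell}-S^j_{n_i}<-\sqrt{n_i}$. Since $n_\ell-n_i\ge(\underline c-1)n_i$, the central limit theorem bounds the probability of this event away from zero, uniformly for large $i$. By symmetry, there is thus a constant $q<1$ such that each prescribed pair of signs has probability at most $q/2$. It follows that $\PP(A_i\cap A_\ell)\le\pi_\ell q^{k_i}$, and hence
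\[
\sum_{\ell^-<i<\ell}\PP(A_i\cap A_\ell)\le k_\ell q^{k_\ell/2}\pi_\ell .
\]
Lemma~\ref{lem:poisson}(b) applies with $\theta=o(1)$ and proves \eqref{eq:upper}.
\end{proof}

The theorem reduces the choice of a design to a calculation.

\begin{corollary}\label{cor:design}
Suppose \eqref{eq:D} holds, $n_\ell=\Theta(c_1^\ell)$ for some $c_1>1$, and $h_\ell=\beta_0n_\ell^{-p}$ with $\beta_0>0$ and $1/2<p\le1$.
\begin{enumerate}
\item[\emph{(a)}] The worst-case limiting coverage is one if $k_\ell-\log_2\log n_\ell\to+\infty$. It is zero if $k_\ell-\log_2\log n_\ell\to-\infty$.
\item[\emph{(b)}] Let $\alpha\in(0,1)$ and $\lambda=-2\log(1-\alpha)$. The worst-case limiting coverage is exactly $1-\alpha$ for the design
\begin{equation}\label{eq:design}
h_\ell=\beta_0/n_\ell,\qquad k_\ell=\max\{1,\lceil\log_2(\ell/\lambda)\rceil\}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Put $u=\log(1/\eps)/\log c_1$. Up to a bounded number of vanishing terms, $\Lambda(\eps)$ is the sum of $2^{-k_\ell}$ over $u/p\le\ell\le2u$. Over this range, $\sum1/\ell\to\log(2p)>0$. Also $\log_2\log n_\ell=\log_2\ell+O(1)$. This proves (a).

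For (b), the nonincreasing function $\varphi(t)=2^{-\lceil\log_2(t/\lambda)\rceil}$ satisfies $2\varphi(2t)=\varphi(t)$. So $\int_u^{2u}\varphi$ does not depend on $u$, and at $u=\lambda$ it equals $\lambda/2$. Hence $\Lambda=\lambda/2=-\log(1-\alpha)$.
\end{proof}

For $\alpha=0.1$, design \eqref{eq:design} uses at most six replications through stage $13$. We now bound the total number of scenarios that it uses, which is $(\rho+k_L)n_L$.

\begin{theorem}[Sample Complexity]\label{thm:work}
Use the design of Corollary~\ref{cor:design}(b) on a uniformly Lipschitz instance. Let $\hat x^\ell$ minimize $f^0_{\rho n_\ell}$ to within $C/n_\ell$. Suppose that $\mu(x)\ge\gamma\|x-x^*\|^\kappa$ on $\X$ for some $x^*\in\Sopt$, $\gamma>0$ and $\kappa\ge2$. Then
\[
\E[k_Ln_L]=O\big(\eps^{-2+2/\kappa}(\log\log\eps^{-1})^2\big).
\]
Without the growth condition, the same bound holds with $1/\kappa$ replaced by $0$.
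\end{theorem}

\begin{proof}
Put $n^*=\eps^{-2+2/\kappa}$, so that $n^*\ge1/\eps$ for $\eps\le1$. The set $\mathcal S=\{x:\mu(x)\le\eps/4\}$ lies within distance $r=C\eps^{1/\kappa}$ of $x^*$. Without the growth condition, take any $x^*\in\Sopt$ and let $r$ be the diameter of $\X$. Define
\[
\Gamma_n=\sup_{x\in\mathcal S}|(f_n-f)(x)-(f_n-f)(x^*)| .
\]
By Lemma~\ref{lem:emp}, $\E[\Gamma_n]\le Cr/\sqrt n$. Changing one scenario changes $\Gamma_n$ by at most $2Mr/n$. The bounded differences inequality therefore gives $\PP\{\Gamma_n>\eps/16\}\le e^{-n/(Cn^*)}$ once $n/n^*$ exceeds a constant.

Suppose that $\Gamma\le\eps/16$ for all $k_\ell+1$ samples of stage $\ell$. For each of them, $f_n(x)-f_n(x^*)\ge3\eps/16$ when $\mu(x)=\eps/4$. By convexity, the same holds for all $x\notin\mathcal S$. If $n_\ell/n^*$ exceeds a suitable constant, then $\hat x^\ell$ and every $\tilde x^j_\ell$ lie in $\mathcal S$. This gives $G^j_\ell\le3\eps/8$ and $s^j_\ell\le2Mr$, and hence $U_\ell\le\eps$. For such stages,
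\[
\PP\{L>\ell\}\le(k_\ell+1)e^{-n_\ell/(Cn^*)}.
\]

Let $k^*=\log\log\eps^{-1}$, and let $\ell^*$ be the first stage with $n_\ell\ge n^*k^*$. For $i\ge0$ we have $k_{\ell^*+i}\le Ck^*+i$ and $\underline c^{\,i}\le n_{\ell^*+i}/(n^*k^*)\le\bar c^{\,i+1}$. Therefore
\[
\E[k_Ln_L]\le k_{\ell^*}n_{\ell^*}+\sum_{\ell\ge\ell^*}k_{\ell+1}n_{\ell+1}\PP\{L>\ell\}=O\big(n^*(k^*)^2\big).\qedhere
\]
\end{proof}

We add two observations.
\begin{enumerate}
\item[(a)] The exponent $2-2/\kappa$ is the minimax exponent for \emph{finding} an $\eps$-optimal point with a stochastic first-order oracle under such growth~\cite{RS}. Here it is attained by a rule whose guarantee survives when the growth condition is false.
\item[(b)] If a bound $|F(x,\xi)-F(y,\xi)|\le B_0$ is known, there is also a guarantee at every $\eps$. Take $h_\ell\ge3B_0/n_\ell$. Then Lemma~\ref{lem:median} applies to every candidate, and a union bound gives $\PP\{L<\infty,\ \mu(\hat x^L)>\eps\}\le\sum_{\ell\ge\ell_0}2^{-k_\ell}$.
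\end{enumerate}

\section{SMOOTH INSTANCES}\label{sec:regular}

The hard instance has kinks at infinitely many scales. We now show that small thresholds can also fail on the most regular instances when the rule is checked often.

\begin{assumption}[Condition on Local Regularity]\label{ass:reg}
The instance is uniformly Lipschitz and has a unique solution $x^*$. There is a bounded random vector $g(\xi)$ such that the remainder
\[
R(u,\xi):=F(x^*+u,\xi)-F(x^*,\xi)-g(\xi)^\top u,\qquad x^*+u\in\X,
\]
has the following properties.
\begin{enumerate}
\item[\emph{(i)}] The Lipschitz constant $M_r(\xi)$ of $R(\cdot,\xi)$ on $\|u\|\le r$ satisfies $\E[M_r^2]=O(r)$.
\item[\emph{(ii)}] $\E[R(u,\xi)]=\frac12u^\top Hu+O(\|u\|^3)$ for a symmetric matrix $H$.
\item[\emph{(iii)}] The point $x^*$ is in the relative interior of the face $\X^*$ on which $\E[g]^\top x$ is minimal. This face has dimension $d\ge1$. Both $H$ and the covariance of $g$ are positive definite on its direction space.
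\end{enumerate}
\end{assumption}

An example is the $d$-product newsvendor problem $F(x,\xi)=\sum_{i\le d}|x_i-\xi_i|$ on $[0,1]^d$, with $\xi$ uniform on the cube.

Choose coordinates $u\in\R^d$ on $\X^*$, centered at $x^*$, in which $H$ is the identity. Write $|\cdot|$ for the Euclidean norm in these coordinates. The restriction of $g$ to the face is then a centered vector $\tilde g\in\R^d$ with a nonsingular covariance $\Sigma$.

Let $B_0,\dots,B_k$ be independent standard Brownian motions in $\R^d$. For $t>0$ and $1\le j\le k$, put
\[
Y_0(t)=\frac{\Sigma^{1/2}B_0(t)}{t\sqrt\rho},\qquad Y_j(t)=\frac{\Sigma^{1/2}B_j(t)}{t},\qquad V_j=Y_0-Y_j .
\]
For $0\le\beta<\infty$, define
\[
\Psi(t)=\max_{1\le j\le k}\Big\{|V_j(t)|^2+\max\Big(\frac{2z|\Sigma^{1/2}V_j(t)|}{\sqrt t},\frac{2\beta}t\Big)\Big\},\qquad
\tau=\inf\{t>0:\Psi(t)\le1\}.
\]
The discrete counterparts of $Y_j$ and $V_j$ are
\[
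y^j_n=-n^{-1}\sum_{i\le n}\tilde g(\xi^j_i),\qquad D^j_n=y^0_{\rho n}-y^j_n .
\]

\begin{lemma}\label{lem:linear}
Suppose Assumption~\ref{ass:reg} holds, and use SAA candidates. Almost surely, as $n=n_\ell\to\infty$,
\begin{gather*}
\sqrt{2\mu(\hat x^\ell)}=|y^0_{\rho n}|+O(n^{-3/5}),\qquad
\sqrt{2G^j_\ell}=|D^j_n|+O(n^{-3/5}),\\
s^j_\ell=(1+o(1))\,|\Sigma^{1/2}D^j_n|+O(n^{-3/5}).
\end{gather*}
\end{lemma}

\begin{proof}
Since $\Delta_n\to0$ almost surely, all minimizers of $f_n$ converge to $x^*$. By polyhedrality, there is $c_0>0$ with $\E[g]^\top(x-x')\ge c_0\|x-x'\|$, where $x'$ is the projection of $x\in\X$ onto $\X^*$. Fix $r$ with $\E[M_r]<c_0/2$. Apply the strong law to $g$ and $M_r$. It shows that, eventually, $f_n(x)>f_n(x')$ for every $x\notin\X^*$ within distance $r$ of $x^*$. So the minimizers eventually lie in $\X^*$.

Let $r_n=n^{-1/2}\log n$. For $|u|\le r_n$, the variable $R(u,\xi)$ is bounded by $Cr_n$ and has variance at most $Cr_n^3$. By Bernstein's inequality, its sample mean deviates from its expectation by more than $n^{-6/5}$ with probability at most $2\exp(-n^{1/10}/(C\log^3n))$. Take a union bound over a grid of mesh $n^{-2}$, and use the Lipschitz property and the Borel--Cantelli lemma. Almost surely, uniformly on $|u|\le r_n$,
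\begin{equation}\label{eq:quad}
f_n(u)-f_n(0)=\tfrac12|u-y_n|^2-\tfrac12|y_n|^2+O(n^{-6/5}).
\end{equation}
The law of the iterated logarithm gives $|y_n|=o(r_n)$. By \eqref{eq:quad} and convexity, every minimizer of $f_n$ is within $O(n^{-3/5})$ of $y_n$. The first two expansions now follow from (ii) and \eqref{eq:quad}.

For the third, let $\hat u$ and $\tilde u$ be the coordinates of $\hat x^\ell$ and $\tilde x^j_\ell$. For each fixed $r$ and all large $n$,
\[
|F(\hat u,\xi)-F(\tilde u,\xi)-\tilde g(\xi)^\top(\hat u-\tilde u)|\le CM_r(\xi)|\hat u-\tilde u| .
\]
Apply the strong law to $M_r^2$ and to the first two moments of $\tilde g$, and then let $r\to0$. This gives $s^j_\ell=(1+o(1))|\Sigma^{1/2}(\hat u-\tilde u)|$.
\end{proof}

The next lemma is a quantitative form of transience.

\begin{lemma}\label{lem:transient}
Let $S_n$ be a random walk in dimension at least three, with bounded centered steps of nonsingular covariance. For all $N\ge1$ and $\eps,\eta>0$,
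\[
\PP\{|S_n|\le n\sqrt\eps+n^{9/20}\text{ for some }N\le n\le\eta/\eps\}\le C(\sqrt\eta+N^{-1/20}).
\]
\end{lemma}

\begin{proof}
By projecting, we may assume that the dimension is three. Esseen's concentration inequality~\cite{Ess} gives $\PP\{|S_n|\le r\}\le C(r/\sqrt n)^3$ for $r\ge1$.

Let $1\le r\le\sqrt m$, and suppose the walk visits the ball of radius $r$ during $[m,2m]$. Consider the $\lfloor r^2\rfloor$ steps after the first such visit. By the strong Markov property and Chebyshev's inequality, at each of them the walk is within $Cr$ of the origin with probability at least $1/2$. The expected number of such times in $[m,3m]$ is at most $Cm(r/\sqrt m)^3$. Hence the visit has probability at most $Cr/\sqrt m$. This bound is trivial for $r>\sqrt m$.

Now take $r=2m\sqrt\eps+(2m)^{9/20}$ and sum over $m=2^iN\le\eta/\eps$.
\end{proof}

\begin{theorem}[Limit Law and the Role of Dimension]\label{thm:regular}
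Suppose Assumption~\ref{ass:reg} holds, and use SAA candidates. Let $k_\ell=k$, $n_{\ell+1}/n_\ell\to1$ and $n_\ell h_\ell\to\beta\in[0,\infty]$.
\begin{enumerate}
\item[\emph{(a)}] If $\beta=\infty$, then $\CC(\eps)\to1$.
\item[\emph{(b)}] Suppose that $0<\beta<\infty$, or that $\beta=0$ and $kd\ge3$. Then $0<\tau<\infty$ almost surely, and
\[
\big(2\eps n_L,\ \mu(\hat x^L)/\eps\big)\Rightarrow\big(\tau,\ |Y_0(\tau)|^2\big),\qquad
\CC(\eps)\to\PP\{|Y_0(\tau)|\le1\}\in(0,1).
\]
\item[\emph{(c)}] Suppose that $\beta=0$ and $kd\le2$. Then $\eps n_L\to0$ in probability. If $kd=2$, then also $\mu(\hat x^L)/\eps\to\infty$ in probability, so $\CC(\eps)\to0$. The same holds for $kd=1$ provided $n_{\ell+1}-n_\ell$ is bounded and $h_\ell=\beta_0n_\ell^{-p}$ with $1<p<11/10$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $N=n_{\ell_0}$, so that $N\to\infty$.

(a) Here $\eps N\ge Nh_{\ell_0}\to\infty$. Doob's inequality for reverse martingales gives $\sup_{n\ge N}|y^0_{\rho n}|=O_P(N^{-1/2})$. Lemma~\ref{lem:linear} then gives $\mu(\hat x^L)=o_P(\eps)$.

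For (b) and (c), assign stage $\ell$ the time $t=2\eps n_\ell$. On compact subsets of $(0,\infty)$, the mesh of these times tends to zero. Donsker's theorem and Lemma~\ref{lem:linear} give the weak convergence, in the uniform topology on such subsets,
\begin{equation}\label{eq:fclt}
\big(U_\ell/\eps,\ \mu(\hat x^\ell)/\eps\big)\Rightarrow\big(\Psi(t),\ |Y_0(t)|^2\big).
\end{equation}
By time inversion, $Z(s)=(V_j(1/s))_{j\le k}$ is a nondegenerate Brownian motion in $\R^{kd}$.

(b) We have $\Psi(t)\to0$ as $t\to\infty$. Also $\Psi(t)\to\infty$ as $t\to0$, either because $\beta>0$ or because $Z$ is transient. Thus $0<\tau<\infty$.

Next we exclude early stops, by showing that
\begin{equation}\label{eq:early}
\lim_{\eta\to0}\limsup_{\eps\to0}\PP\{\eps n_L\le\eta\}=0 .
\end{equation}
For $\beta>0$ this follows from $\eps n_L\ge n_Lh_L$. For $\beta=0$, a stop at sample size $n$ requires $|nD^j_n|\le n\sqrt{2\eps}+O(n^{2/5})$ for all $j$. The process $(nD^j_n)_{j\le k}$ is a random walk in $\R^{kd}$ with bounded centered steps and nonsingular covariance. So Lemma~\ref{lem:transient}, with $\eps$ and $\eta$ multiplied by $2k$, gives \eqref{eq:early}.

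Let $\tau(y)=\inf\{t>0:\Psi(t)\le y\}$. This function is monotone, so by Fubini's theorem it is almost surely continuous at $y$ for almost every $y$. For each $K>0$, the processes $\Psi(K\,\cdot)$ and $\Psi(\cdot)/K$ have the same law. Hence $\tau(\cdot)$ is almost surely continuous at $y=1$. It follows that $\Psi$ exceeds $1$ before $\tau$ and goes strictly below $1$ arbitrarily soon after $\tau$. Now \eqref{eq:fclt} and \eqref{eq:early} give the joint limit.

Finally, the Gaussian process $\bar Y=(\rho Y_0+\sum_{j=1}^kY_j)/(\rho+k)$ is uncorrelated with the $V_j$, and hence independent of them. Moreover $Y_0=\bar Y+\sum_jV_j/(\rho+k)$. Given the $V_j$, the time $\tau$ is fixed and $Y_0(\tau)$ is a nondegenerate Gaussian vector. So $|Y_0(\tau)|$ has no atom at $1$ and falls on either side of $1$ with positive probability.

(c) Here $\Psi(1/s)\le|Z(s)|^2+C\sqrt s\,|Z(s)|$. We use Spitzer's test~\cite{Spi}. For $\psi$ decreasing to zero, planar Brownian motion is within $\sqrt s\,\psi(s)$ of the origin at arbitrarily large times $s$ if $\int^\infty ds/(s|\log\psi(s)|)=\infty$. Thus $|Z(s)|\le1/s$ at arbitrarily large times when $kd=2$. When $kd=1$, the zeros of $Z$ give the same conclusion. Hence $\liminf_{t\to0}\Psi(t)=0$, and \eqref{eq:fclt} gives $\eps n_L\to0$ in probability.

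Fix $K\ge1$. A stop at size $n$ with $\mu(\hat x^L)\le K\eps$ requires
\begin{equation}\label{eq:joint}
|(y^0_{\rho n},D^1_n,\dots,D^k_n)|\le C\sqrt{K\eps}+O(n^{-3/5}).
\end{equation}
The vector on the left, multiplied by $n$, is a nondegenerate random walk in dimension $(k+1)d$. If $kd=2$, this dimension is at least three. Lemma~\ref{lem:transient} then gives
\[
\PP\{\eps n_L\le\eta,\ \mu(\hat x^L)\le K\eps\}\le C\sqrt{K\eta}+o(1).
\]
Since $\eta$ is arbitrary, the claim follows.

Now let $k=d=1$, under the extra hypothesis. Then $\eps N\to0$ and $N^{-11/10}=o(\eps)$. By Donsker's theorem, the walk $nD^1_n$ changes sign in $[2N,AN]$ with a limiting probability that tends to one as $A\to\infty$. At the first stage after the sign change, $|D^1_n|=O(1/n)$ and $h_\ell\le\eps/2$. By Lemma~\ref{lem:linear}, $U_\ell\le\eps/2+O(n^{-11/10})$ at that stage. So $n_L/N$ is tight.

Because $\eps N\to0$, condition \eqref{eq:joint} places $\sqrt N(y^0_{\rho n},D^1_n)$ within $o(1)$ of the origin. As in the proof of Theorem~\ref{thm:fixed}(b), the probability that this happens for some $N\le n\le AN$ tends to zero for each fixed $A$.
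\end{proof}

For example, use one replication, the schedule $n_\ell=\ell$, and the threshold $h_\ell=n_\ell^{-2}$. On the two-product newsvendor problem, the gap of the returned solution divided by $\eps$ tends to infinity in probability. On the three-product problem, this ratio has a finite limit law.

\section{CONCLUDING REMARKS}\label{sec:conclusion}

For the rules studied here, worst-case limiting coverage is determined by the threshold, the replications and the sample sizes. The normal quantile does not enter. A fixed number of replications requires a threshold of order at least $n^{-1/2}$. About $\log_2\log n$ replications permit a threshold of order $1/n$, and then the number of scenarios adapts to the instance. The adaptive bound of Theorem~\ref{thm:work} uses an inner solution tolerance of order $1/n$, which is tighter than the order $n^{-1/2}$ used in \cite{PS}.

Our results concern iid test scenarios that are reused across stages. Theorem~\ref{thm:work} counts scenarios rather than second-stage LP solves, and we do not claim that its iterated logarithms are optimal. We have not tested the new design numerically. The exact worst-case coverage with growing $k_\ell$ remains undetermined for schedules slower than geometric and for heavy-tailed Lipschitz constants.

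\end{document}
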